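# A Polynomial Separation and a Matching Algorithm for Multi-Task Bilevel Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

With a single inner problem, bilevel empirical risk minimization on $N$ samples is known to be no harder than single-level minimization: $\mathcal O(N+N^{1/2}\varepsilon^{-1})$ oracle calls give an $\varepsilon$-stationary point. Meta-learning, however, has one inner problem per task. We show that the equivalence then fails, and we determine by how much. For $m$ tasks with $n$ samples each, $N=mn$ and small $\varepsilon$, the complexity under the standard smoothness assumptions is

$$\tilde\Theta\big(N^{1/2}\min\{m^{1/2},n^{1/4}\}\,\varepsilon^{-1}\big).$$

Over all splits of $N$, the worst case is $\tilde\Theta(N^{2/3}\varepsilon^{-1})$. The lower bound covers every randomized algorithm that uses values, gradients and Hessian-vector products, and its inner problems are perfectly conditioned quadratics. The upper bound comes from a multilevel recursive estimator. With one more order of smoothness, the same estimator recovers the rate $\tilde{\mathcal O}(N^{1/2}\varepsilon^{-1})$ for any number of tasks.

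## 1 Introduction

In meta-learning, a shared parameter is judged by the models that it produces on many tasks (Franceschi et al., 2018; Rajeswaran et al., 2019). This gives the bilevel problem

$$\min_{x\in\mathbb R^{d_x}} h(x)=\frac1m\sum_{j=1}^m h_j(x),\qquad h_j(x)=F_j(z_j^*(x),x),\qquad z_j^*(x)=\arg\min_{z\in\mathbb R^{d_z}}G_j(z,x).\tag{1}$$

In empirical risk minimization (ERM), the outer and inner functions of a task are averages over its validation and training samples:

$$F_j=\frac1n\sum_{i=1}^nF_{ij},\qquad G_j=\frac1n\sum_{i=1}^nG_{ij},\qquad N=mn.$$

With derivatives evaluated at $(z_j^*(x),x)$, the hypergradient of task $j$ is

$$\nabla h_j(x)=\nabla_2F_j+\nabla_{21}^2G_j\,v_j^*(x),\qquad v_j^*(x)=-[\nabla_{11}^2G_j]^{-1}\nabla_1F_j.\tag{2}$$

Dagréou et al. (2024) asked whether the optimal rate of single-level ERM carries over to two levels. For one inner problem, their algorithm SRBA shows that it does. They remark that bilevel problems ought to be harder, because subproblems have to be solved along the way. Yet their lower bound places all the difficulty in the outer function, and it equals the single-level bound.

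With many tasks, the two natural strategies miss the single-level rate. Tracking every task with variance reduction costs $mn^{1/2}\varepsilon^{-1}$. Sampling tasks and solving each sampled one in full costs $m^{1/2}n\varepsilon^{-1}$. For $m=n$, both equal $N^{3/4}\varepsilon^{-1}$. We ask how much of this loss is unavoidable.

**Contributions** Let

$$\mathsf C_{m,n}=\min\{mn^{1/2},\,m^{1/2}n^{3/4}\}=N^{1/2}\min\{m^{1/2},n^{1/4}\}.$$

Section 2 introduces the algorithm MRBA. Section 3 shows that it needs $\tilde{\mathcal O}(N+\mathsf C_{m,n}\varepsilon^{-1})$ calls. Section 4 proves that $\tilde\Omega(\mathsf C_{m,n}\varepsilon^{-1})$ calls are necessary. Hence the second level makes ERM polynomially harder in the number of samples, even at constant condition number.

Section 3 also shows that the extra derivative assumed for SRBA restores the rate $N^{1/2}\varepsilon^{-1}$. That assumption can be dropped for one task (Chu et al., 2024). By our lower bound, it cannot be dropped for many.

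| Result | Leading term | Setting |
|---|---|---|
| SRBA (Dagréou et al., 2024) | $\mathcal O(N^{1/2}\varepsilon^{-1})$ | one task, extra derivative |
| SPABA (Chu et al., 2024) | $\mathcal O(N^{1/2}\varepsilon^{-1})$ | one task |
| MSVR (Jiang et al., 2022) | $\mathcal O(mn^{1/2}\varepsilon^{-1})$ | $m$ explicit inner maps |
| Peng et al. (2026) | $\Omega(N^{1/2}\varepsilon^{-1})$ | single level |
| **Theorems 1 and 3** | $\tilde\Theta(\mathsf C_{m,n}\varepsilon^{-1})$ | $m$ tasks |
| **Theorem 2** | $\tilde{\mathcal O}(N^{1/2}\varepsilon^{-1})$ | $m$ tasks, extra derivative |

*Table 1: Oracle calls needed to reach a squared gradient norm of order $\varepsilon$. Tildes hide powers of $\log N$.*

**Related work** For one inner problem, Zhou and Niu (2026) reach the square-root rate with gradients alone. Chen et al. (2026) separate bilevel from minimax problems through the condition number, which we keep constant. For $m$ inner problems given as expectations, Q. Hu et al. (2023) obtain $\mathcal O(m\varepsilon^{-3/2})$. The closest finite-sum upper bound is that of Jiang et al. (2022), for compositional problems. The best earlier lower bound that we know for (1) is inherited from the single-level theorem of Peng et al. (2026).

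MRBA uses the directions of Dagréou et al. (2022), control variates (Johnson and Zhang, 2013) and recursive estimators (Nguyen et al., 2017; Fang et al., 2018; Cutkosky and Orabona, 2019). It also uses multilevel Monte Carlo (Giles, 2008), which Y. Hu et al. (2023) applied to contextual bilevel problems. The gain comes from giving each level its own memory length.

The lower bound uses several known tools:

- zero-chains, random rotations and soft projections (Carmon et al., 2020);
- a smooth indicator of the current stage (Arjevani et al., 2023);
- smoothing by inf-convolution (Guzmán and Nemirovski, 2015);
- conditioning of Gaussian matrices on matrix-vector products (Simchowitz et al., 2018).

Its new ingredient is a smooth function that detects which tasks an algorithm has used. This is inspired by fingerprinting codes (Boneh and Shaw, 1998) and their role in adaptive data analysis (Hardt and Ullman, 2014), although no result on such codes is needed.

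**Notation** We write $[n]=\{1,\dots,n\}$. The subscripts 1 and 2 denote derivatives in $z$ and $x$. Fix a smooth function $\varrho$ with $0\le\varrho'\le1$ that is the identity on $[0,1]$ and is constant on $[2,\infty)$. Set $\mathrm{clip}_R(x)=R\varrho(\|x\|/R)\,x/\|x\|$. This map is the identity on the ball of radius $R$ and is bounded by $2R$. It is 1-Lipschitz, and its Jacobian is $\mathcal O(1/R)$-Lipschitz.

## 2 MRBA: a Near-Optimal Algorithm for Multi-Task Bilevel ERM

All proofs are in the appendix. Outside Appendix B, hidden constants depend only on fixed numbers $L>\mu>0$ and $\Delta>0$.

### 2.1 Assumptions

**Assumption 2.1.** Each $F_{ij}$ has an $L$-Lipschitz gradient, and $\|\nabla_1F_{ij}\|\le L$.

**Assumption 2.2.** Each $G_{ij}$ has an $L$-Lipschitz gradient and an $L$-Lipschitz Hessian, and is $\mu$-strongly convex in $z$.

**Assumption 2.3.** We have $h(0)-\inf h\le\Delta$, and $\|z_j^*(0)\|\le L$ for all $j$.

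These are the usual conditions under which $h$ is smooth. The next one is the additional regularity assumed for SRBA. We use it only where stated.

**Assumption 2.4.** The derivatives $\nabla^2F_{ij}$ and $\nabla^3G_{ij}$ exist and are $L$-Lipschitz.

### 2.2 Hypergradients as Fixed Points

Let $w=(z,v,g)$, where $g$ stands for a hypergradient, and let $\bar v=\mathrm{clip}_{L/\mu}(v)$. With derivatives evaluated at $(z,x)$, define

$$\mathcal T_{ij}(w,x)=\Big(z-\tfrac1L\nabla_1G_{ij},\ \ \bar v-\tfrac1L(\nabla_{11}^2G_{ij}\bar v+\nabla_1F_{ij}),\ \ \nabla_{21}^2G_{ij}\bar v+\nabla_2F_{ij}\Big).$$

We write $\mathcal T_{Ij}$ for the average over a batch $I$ and $\mathcal T_j$ for the average over $[n]$.

**Proposition 2.5.** There are constants $\zeta>0$ and $\theta<1$ such that, in the norm $\|w\|^2=\|z\|^2+\zeta^2\|v\|^2+\zeta^4\|g\|^2$,

$$\|\mathcal T_{ij}(w,x)-\mathcal T_{ij}(w',x')\|\le\theta\|w-w'\|+\mathcal O(\|x-x'\|).$$

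The fixed point of $\mathcal T_j(\cdot,x)$ is $w_j^*(x)=(z_j^*(x),v_j^*(x),\nabla h_j(x))$, and it is $\mathcal O(1)$-Lipschitz in $x$. Under Assumption 2.4, the Jacobian of $\mathcal T_{ij}$ is $\mathcal O(1)$-Lipschitz.

### 2.3 MRBA: Multilevel Recursive Bilevel Algorithm

> **Algorithm 1 (MRBA).** Input: a step size $\eta\le1$, a period $q$ and an iteration count $J$.
>
> 1. Set $x^0=0$. For each $j$, obtain $\tilde w_j$ by $\mathcal O(\log(2/\eta))$ iterations of $\mathcal T_j(\cdot,0)$ from $0$.
> 2. For $k=0,\dots,k_{\max}-1$, where $k_{\max}=2\lceil\eta^{-2}\rceil$:
>    - If $q$ divides $k$, set $\tilde x=x^k$, apply $\tilde w_j\leftarrow\mathcal T_j(\tilde w_j,\tilde x)$ $J$ times for each $j$, and restart the estimator.
>    - Compute an estimate $d^k$ of $\nabla h(x^k)$.
>    - Set $x^{k+1}=x^k-\eta d^k/\|d^k\|$, with no move if $d^k=0$.
> 3. Return an iterate drawn uniformly from the $k_{\max}/2$ iterates with the smallest $\|d^k\|$.

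There are two estimators. In describing them, we count $k$ from the start of the current period.

**Taskwise estimator** For each $j$, set $w_j^0=\tilde w_j$, $w_j^1=\mathcal T_j(w_j^0,x^0)$ and

$$w_j^{k+1}=w_j^k+\mathcal T_{Ij}(w_j^k,x^k)-\mathcal T_{Ij}(w_j^{k-1},x^{k-1}),\tag{3}$$

where $I$ is a fresh batch of $q$ independent uniform indices. Then $d^k$ is the average over $j$ of the $g$-components of $w_j^k$.

**Multilevel estimator** Here a task is recomputed from the snapshot whenever it is drawn. Let $g_{Ij}(x)$ be the $g$-component after $J$ iterations of

$$w\leftarrow\tilde w_j+\mathcal T_{Ij}(w,x)-\mathcal T_{Ij}(\tilde w_j,\tilde x),\tag{4}$$

started at $\tilde w_j=(\tilde z_j,\tilde v_j,\tilde g_j)$.

Set $l_*=\lceil\log_4n\rceil$. A batch of level $l<l_*$ consists of $4^l$ independent uniform indices, and the batch of level $l_*$ is $[n]$. Draw a uniform task $j$, a batch $I$ of level $l$ and a batch $I'$ of level $l-1$. Define the random function $X_l=g_{Ij}-g_{I'j}$, where $g_{I'j}=\tilde g_j$ if $l=0$. Starting from $D_l^0=0$, set

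$$D_l^k=(1-\beta_l)D_l^{k-1}+\frac1{b_l}\sum_{s}\big[X_l^s(x^k)-(1-\beta_l)X_l^s(x^{k-1})\big],\qquad d^k=\frac1m\sum_j\tilde g_j+\sum_{l=0}^{l_*}D_l^k.\tag{5}$$

The $X_l^s$ are fresh independent copies of $X_l$, and their number is Poisson with mean $b_l$.

We take $J$ to be a large enough multiple of $\log(2N)$, and we use three settings.

| Setting | Case | Estimator | $q$ | $\beta_l$ | $b_l$ |
|---|---|---|---|---|---|
| I | $m\le n^{1/2}$ | taskwise | $\lceil n^{1/2}\rceil$ | | |
| II | $m>n^{1/2}$ | multilevel | $\lceil m^{1/2}n^{1/4}\rceil$ | $2^{l-1}/q$ | $(l_*+1)/\beta_l$ |
| III | Assumption 2.4 | multilevel | $\lceil N^{1/2}\rceil$ | $0$ | $(l_*+1)q4^{-l}$ |

## 3 Theoretical Analysis of MRBA

**Definition 3.1.** A random point $\hat x$ is $\varepsilon$-stationary if $\mathbb E\|\nabla h(\hat x)\|^2\le\varepsilon$.

We use the oracle of Dagréou et al. (2024), with function values added. A call $(i,j,z,v,x)$ returns

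$$\big[F_{ij},\ G_{ij},\ \nabla F_{ij},\ \nabla G_{ij},\ \nabla_{11}^2G_{ij}\,v,\ \nabla_{21}^2G_{ij}\,v\big]\quad\text{at }(z,x).\tag{6}$$

### 3.1 Mean Squared Error of the Estimators

**Lemma 3.2.** Every snapshot satisfies $\|\tilde w_j-w_j^*(\tilde x)\|\le\eta$. Given the snapshot, the following hold for all $x,x'$ within distance $q\eta$ of $\tilde x$.

1. $X_l(\tilde x)=0$, and $X_l$ is $\mathcal O(1)$-Lipschitz.
2. $\mathbb E\|X_l(x)\|^2=\mathcal O(4^{-l}q^2\eta^2)$.
3. $\|\frac1m\sum_j\tilde g_j+\sum_l\mathbb EX_l(x)-\nabla h(x)\|=\mathcal O(\eta)$.
4. If Assumption 2.4 holds and $q\eta\le2$, then $\mathbb E\|X_l(x)-X_l(x')\|^2=\mathcal O(4^{-l}\|x-x'\|^2)$.

Without Assumption 2.4, the expensive levels are small but may vary quickly. This is why Setting II gives them a short memory.

**Proposition 3.3.** In Settings I and II, $\mathbb E\|d^k-\nabla h(x^k)\|^2=\mathcal O(\eta^2)$ for all $k$. The same holds in Setting III if $q\eta\le2$.

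### 3.2 Complexity Analysis of MRBA

Let $\eta$ be a small enough constant multiple of $\sqrt\varepsilon$.

> **Theorem 1.** Suppose that Assumptions 2.1–2.3 hold and $\varepsilon\le1$. In Setting I or II, MRBA returns an $\varepsilon$-stationary point after $\mathcal O\big((N+\mathsf C_{m,n}\varepsilon^{-1})\log^2(2N)\big)$ calls in expectation.

> **Theorem 2.** Suppose that Assumptions 2.1–2.4 hold and $\varepsilon\le1/N$. In Setting III, MRBA returns an $\varepsilon$-stationary point after $\mathcal O\big(N^{1/2}\varepsilon^{-1}\log^2(2N)\big)$ calls in expectation.

## 4 Lower Bound for Multi-Task Bilevel ERM

**Function and Algorithm Classes**

**Definition 4.1.** The class $\mathcal C_{m,n}$ consists of the problems (1), in all finite dimensions, that satisfy Assumptions 2.1–2.3.

**Definition 4.2.** A randomized algorithm chooses its calls (6), its stopping time and its output as measurable functions of a random seed and of the earlier replies. No span condition is imposed.

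**Main Theorem**

> **Theorem 3.** There is a constant $c=c(L,\mu,\Delta)>0$ with the following property. Let $N\ge4000$ and $\varepsilon\le c/\big((m+\sqrt n)\log^6(2m)\big)$. Suppose that a randomized algorithm returns an $\varepsilon$-stationary point on every problem of $\mathcal C_{m,n}$. Then, on some problem of this class, its expected number of calls is at least
> $$\frac{c\,\min\{mn^{1/2},\,m^{1/2}n^{3/4}\}}{\varepsilon\,\log^6(2m)}.$$
> This remains true if the class is restricted to quadratic $G_{ij}$ with $\nabla_{11}^2G_{ij}=\mu I$ and to $F_{ij}$ that do not depend on $i$.

We have $\mathsf C_{m,n}\le(mn^{1/2})^{1/3}(m^{1/2}n^{3/4})^{2/3}=N^{2/3}$, with equality when $n=m^2$. This gives the following.

**Corollary 4.3.** In the range of Theorem 3, the oracle complexity of $\mathcal C_{m,n}$ is $\tilde\Theta(\mathsf C_{m,n}\varepsilon^{-1})$. It is always $\tilde{\mathcal O}(N^{2/3}\varepsilon^{-1})$. It equals $\tilde\Theta(N^{2/3}\varepsilon^{-1})$ for $n=m^2$ and $\tilde\Theta(N^{5/8}\varepsilon^{-1})$ for $n=m$.

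We outline the proof, which is given in Appendix B. The instance is a sequence of phases. Each phase starts with a move of length $\sqrt n$ in a hidden direction. After this move, locating the inner solution of any one task takes $\Omega(n)$ calls. Once that solution is located, the task gives hints on how to continue.

The difficulty is that an algorithm could solve a few tasks and reuse their hints throughout the phase. To prevent this, each hint consists of a common direction and a private watermark. A chain of logarithmic length fades out the common direction, so that only the watermarks remain. The state then records which tasks were used, and those tasks give no further hints.

A merging circuit runs this process on $Q\approx\max\{1,m/\sqrt n\}$ groups of tasks at once. A phase therefore forces the algorithm to solve $\Omega(m)$ tasks, at a cost of $\Omega(N)$ calls. After rescaling, it lowers $h$ by only $\tilde{\mathcal O}(\varepsilon\sqrt{Qn})$, and $N/\sqrt{Qn}\approx\mathsf C_{m,n}$.

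## 5 Conclusion

With $m$ tasks of $n$ samples, the second level multiplies the cost of ERM by $\min\{m^{1/2},n^{1/4}\}$, up to logarithms. This factor is invisible when there is only one inner problem. Our lower bound needs a large dimension, and it concerns Hessian-vector products rather than full Hessian matrices. We have not determined the logarithmic factors, the dependence on $L/\mu$, or the optimal rate under Assumption 2.4.

---

## A Convergence analysis of MRBA

### A.1 Proof of Proposition 2.5

The first component of $\mathcal T_{ij}$ is $(1-\mu/L)$-Lipschitz in $z$. The second equals $(I-\nabla_{11}^2G_{ij}/L)\bar v-\nabla_1F_{ij}/L$, so it has the same constant in $v$. Since $\bar v$ is bounded, all three components are $\mathcal O(1)$-Lipschitz in $(z,v,x)$. The first ignores $v$, and all of them ignore $g$.

In the weighted norm, the $3\times3$ matrix of Lipschitz constants is therefore triangular. Its diagonal entries are at most $1-\mu/L$, and its other entries are $\mathcal O(\zeta)$. For small $\zeta$, its norm is at most $\theta=1-\mu/(2L)$.

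Since $\|v_j^*\|\le L/\mu$, equation (2) shows that $w_j^*(x)$ is a fixed point. The contraction makes it unique and Lipschitz in $x$. The last claim follows from the product rule, because $\bar v$ and $\nabla^2G_{ij}$ are bounded and Lipschitz, with Lipschitz derivatives. ∎

### A.2 Proof of Lemma 3.2

At $x=0$, the vectors $z_j^*$ and $v_j^*$ are $\mathcal O(1)$, and $\mathcal T_j$ ignores $g$. So the initialization reaches accuracy $\eta$. During a period, $w_j^*$ moves by $\mathcal O(q\eta)$, and $J$ contractions restore accuracy $\eta$.

Fix $j$. Let $w_s(x)$ be the iterates of (4) for a batch $I$ of level $l$, and let $\bar w_s(x)$ be those for the full batch.

*Part 1.* We have $w_s(\tilde x)=\tilde w_j$. The Lipschitz constants satisfy $\mathrm{Lip}(w_{s+1})\le\theta\,\mathrm{Lip}(w_s)+\mathcal O(1)$, so they stay bounded. This also proves Parts 2 and 4 for $l=0$.

*Part 2.* Write $w_{s+1}-\bar w_{s+1}$ as $\mathcal T_{Ij}(w_s,x)-\mathcal T_{Ij}(\bar w_s,x)$ plus the sampling error of $\mathcal T_{Ij}(\bar w_s,x)-\mathcal T_{Ij}(\tilde w_j,\tilde x)$. The point $\bar w_s$ does not depend on $I$, and each summand is $\mathcal O(q\eta)$ by Part 1. Hence

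$$\|w_{s+1}-\bar w_{s+1}\|_{L^2}\le\theta\|w_s-\bar w_s\|_{L^2}+\mathcal O(2^{-l}q\eta).$$

This gives $\|w_s-\bar w_s\|_{L^2}=\mathcal O(2^{-l}q\eta)$ for all $s$. Apply it to both $I$ and $I'$.

*Part 3.* The expectations telescope to the average over $j$ of the $g$-component of $\bar w_J$. The full-batch map (4) differs from $\mathcal T_j(\cdot,x)$ by a constant of norm at most $2\eta$. Hence

$$\|\bar w_J-w_j^*(x)\|\le\theta^J\mathcal O(q\eta)+2\eta/(1-\theta)=\mathcal O(\eta).$$

*Part 4.* Let dots denote derivatives along a unit vector $\dot x$. Then

$$\begin{aligned}\dot w_{s+1}-\dot{\bar w}_{s+1}={}&\nabla\mathcal T_{Ij}(w_s,x)(\dot w_s-\dot{\bar w}_s,0)\\&+[\nabla\mathcal T_{Ij}(w_s,x)-\nabla\mathcal T_{Ij}(\bar w_s,x)](\dot{\bar w}_s,\dot x)\\&+[\nabla\mathcal T_{Ij}-\nabla\mathcal T_j](\bar w_s,x)(\dot{\bar w}_s,\dot x).\end{aligned}$$

The first term contracts by $\theta$. In $L^2$, the second is $\mathcal O(2^{-l}q\eta)$ and the third is $\mathcal O(2^{-l})$. So $\|\dot X_l\|_{L^2}=\mathcal O(2^{-l})$. Integrate along the segment from $x'$ to $x$. ∎

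### A.3 Proof of Proposition 3.3

*Setting I.* We have $\|w_j^1-w_j^0\|\le2\eta$. By (3), $\|w_j^{k+1}-w_j^k\|\le\theta\|w_j^k-w_j^{k-1}\|+\mathcal O(\eta)$. So all these increments are $\mathcal O(\eta)$.

The sequence $M^k=w_j^{k+1}-\mathcal T_j(w_j^k,x^k)$ is a martingale started at $0$. Its increments have variance $\mathcal O(\eta^2/q)$, so $\mathbb E\|M^k\|^2=\mathcal O(\eta^2)$ for $k\le q$. We conclude from

$$(1-\theta)\|w_j^k-w_j^*(x^k)\|\le\|w_j^k-w_j^{k+1}\|+\|M^k\|.$$

*Settings II and III.* Let $e_l^k=D_l^k-(\mathbb EX_l)(x^k)$. Then $e_l^0=0$ and $e_l^k=(1-\beta_l)e_l^{k-1}+\xi_l^k$. Given the past, the $\xi_l^k$ are centered and independent across levels, with second moments

$$b_l^{-1}\,\mathbb E\|X_l(x^k)-(1-\beta_l)X_l(x^{k-1})\|^2.$$

In Setting II, $\beta_l\le1$ because $2^{l_*}\le2\sqrt n\le2q$. By Parts 1 and 2 of Lemma 3.2, the second moment is $\mathcal O(\eta^2/b_l)$. Hence $\mathbb E\|e_l^k\|^2=\mathcal O(\eta^2/(\beta_lb_l))$. In Setting III, Part 4 gives $\mathbb E\|e_l^k\|^2=\mathcal O(q4^{-l}\eta^2/b_l)$.

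Both bounds equal $\mathcal O(\eta^2/(l_*+1))$. The errors of different levels are orthogonal in $L^2$, and Part 3 bounds the bias. ∎

### A.4 Proof of Theorems 1 and 2

Let $e^k=d^k-\nabla h(x^k)$. The smoothness of $h$ gives

$$h(x^{k+1})\le h(x^k)-\eta\|d^k\|+\eta\|e^k\|+\mathcal O(\eta^2).$$

Summing shows that the average of $\|d^k\|$ is at most $\mathcal O(\eta)$ plus the average of $\|e^k\|$. At every retained index, $\|d^k\|$ is at most twice its overall average. The average of $\|e^k\|^2$ over the retained indices is also at most twice its overall average. Proposition 3.3 now yields $\mathbb E\|\nabla h(\hat x)\|^2=\mathcal O(\eta^2)\le\varepsilon$.

The initialization costs $\mathcal O(N\log(2/\varepsilon))=\mathcal O(N\log(2N)+\varepsilon^{-1})$ calls. The snapshots cost $\mathcal O(JN(1+k_{\max}/q))$. One step costs $\mathcal O(mq)$ in Setting I. In the other settings it costs $\mathcal O(J\sum_lb_l4^l)$ in expectation, which is $\mathcal O(q\sqrt n\log^2(2N))$ in Setting II and $\mathcal O(q\,J(l_*+1)^2)$ in Setting III. This proves Theorem 1.

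For Theorem 2 we remove one logarithm from the last bound by lowering the accuracy of the cheap levels. In Setting III, run (4) for $J$ iterations with the full batch, and for $J_l=\lceil(l+1)\log2/\log(1/\theta)\rceil$ iterations at a level $l<l_*$. This does not change the order of the cost, so we also use growing batches: at iteration $s\le J_l$, use only the first $\lceil4^l\theta^{J_l-s}\rceil$ indices of $I$. One copy of $X_l$ then costs $\mathcal O(4^l)$ calls for $l<l_*$.

Lemma 3.2 remains valid for this implementation. Parts 1 and 3 are unchanged. In the recursions of Parts 2 and 4, the sampling error of iteration $s$ is multiplied by $\theta^{-(J_l-s)/2}$ and then damped by $\theta^{J_l-s}$, so the sums remain geometric. Finally, the full-batch iterates $\bar w_s$ form a Cauchy sequence with tails $\mathcal O(\theta^sq\eta)$, and their derivatives have tails $\mathcal O((s+1)\theta^s)$. After doubling $J_l$, stopping early therefore adds $\mathcal O(2^{-l}q\eta)$ in Part 2 and $\mathcal O(2^{-l})$ in Part 4, where $J\ge J_l$.

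One step now costs $\mathcal O(\sum_lb_l4^l+Jb_{l_*}4^{l_*})=\mathcal O(q\log^2(2N))$ in expectation. Theorem 2 refers to this implementation of Setting III. The plain implementation gives the same bound with $\log^3(2N)$. ∎

## B Lower bound for multi-task problems (proof of Theorem 3)

In this appendix, $C$ denotes absolute constants that do not depend on the constant $C_1$ below. We first treat $L=4$ and $\mu=\Delta=1$.

### B.1 Preliminary results

Let $Q$ be the largest power of two not exceeding $\max\{1,m/\sqrt n\}$. Set

$$K=\lfloor m/Q\rfloor,\qquad H=\lceil K/2\rceil,\qquad\Lambda=\lceil\log_2(2m)\rceil,\qquad\lambda=C_1\Lambda^3,$$

where $C_1$ is a large absolute constant. Then $m/2\le KQ\le m$ and $H\le2\sqrt n$. Fix disjoint groups $\mathcal G_1,\dots,\mathcal G_Q$ of $K$ tasks each. A *selection* is a subset of their union with at most one task per group.

**Trees** We use $E$ copies of the following tree, with $E$ chosen later. A node of depth $s\le H$ is a sequence $\omega=(B_1,\dots,B_s)$ of disjoint selections, each of size at least $Q/2$. Its children are written $\omega B$. With $S_\omega=B_1\cup\dots\cup B_s$,

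$$|\mathcal G_g\setminus S_\omega|\ge K/2\ \text{ at internal nodes},\qquad|S_\omega|\ge m/8\ \text{ at leaves}.\tag{7}$$

For $e\in[E]$ and $s\in[H]$, *stage* $t=(e-1)H+s$ is the set of nodes of depth $s$ in tree $e$. We write $e(t)=e$, and $\Omega_t$ is the set of parents of these nodes. There are $T=EH$ stages.

**Registers** A register is a block of coordinates with an inner product and a radius. It may also have an *input*, which is a vector of the same block computed from other registers. The inner product is the standard one unless stated otherwise. We write $\Sigma(\cdot)$ for the sum of the coordinates of a vector. There are four kinds of registers.

1. *Clocks.* Tree $e$ has a scalar register $\tau_e$ of radius $\sqrt n$.

2. *Amplitudes.* Stage $t$ has a register $a_t=(a_\omega)_{\omega\in\text{stage }t}$ of radius 1. Roots have the constant amplitude $a_\omega=1$.

3. *Fading registers.* An internal node $\omega$ has a register $\pi^\omega_{g,k}\in\mathbb R^{\mathcal G_g\setminus S_\omega}$ for each $g\in[Q]$ and $0\le k\le\Lambda$. Its radius is $a_\omega Q^{-1/2}$, and its inner product is
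$$\langle\pi,\pi'\rangle_k=\sum_j\pi_j\pi'_j+\alpha_k\Sigma(\pi)\Sigma(\pi'),\qquad\alpha_k=2^{-k}\ \ (k<\Lambda),\qquad\alpha_\Lambda=0.$$
For $k\ge1$, its input is $\pi^\omega_{g,k-1}$. The registers with $k=0$ are called *entries*. Since $2^{\Lambda-1}\ge K$,
$$\|\cdot\|_k^2\le\|\cdot\|_{k-1}^2\le2\|\cdot\|_k^2.\tag{8}$$

4. *Merging registers.* For a dyadic interval $I\subset[Q]$, let $s_I=(|I|/Q)^{1/2}$. If $|I|\ge2$ and $\ell\in[2\Lambda]$, an internal node $\omega$ has a register $p^\omega_{I,\ell}$ of radius $a_\omega s_I$. Its coordinates are indexed by the selections $B\subset\bigcup_{g\in I}\mathcal G_g\setminus S_\omega$ with $|B|\ge\ell|I|/(2\Lambda)$. If $I_1,I_2$ are the halves of $I$, its input is
$$\frac1{a_\omega s_I}\sum_{\substack{0\le\ell_1,\ell_2\le2\Lambda\\\lfloor(\ell_1+\ell_2)/2\rfloor=\ell}}p^\omega_{I_1,\ell_1}\otimes p^\omega_{I_2,\ell_2},\qquad\text{where }\mathbf e_{B_1}\otimes\mathbf e_{B_2}=\mathbf e_{B_1\cup B_2}.$$
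Here $p^\omega_{I,0}$ stands for $a_\omega s_I\mathbf e_\emptyset$. For $\ell\ge1$, $p^\omega_{\{g\},\ell}$ stands for $\pi^\omega_{g,\Lambda}$, with each task identified with a singleton. The input is zero if $a_\omega=0$.

The input of $a_t$ at the node $\omega B$ is the coordinate $B$ of $\sum_{\ell\ge\Lambda}p^\omega_{[Q],\ell}$. We denote the input of a register $\rho$ by $\mathrm{in}_\rho$, and set it to zero for clocks and entries. The radius of a fading or merging register $\rho$ of $\omega$ is written $a_\omega s_\rho$.

Let $\mathcal H$ be the orthogonal direct sum of all registers. Let $\mathcal P\subset\mathcal H$ be the set of points with nonnegative coordinates in which each register has norm at most its radius. This set is compact and convex, with nonempty interior. A register is *saturated* if its norm equals its radius. With the convention $\|a_0\|=1$, define on $\mathcal P$

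$$U(p)=\sum_\rho\langle p_\rho,\mathrm{in}_\rho\rangle+\frac\lambda2\sum_{t=1}^T\|a_t\|^2+\lambda\sum_{e=1}^E\Big(\|a_{(e-1)H}\|^2\tanh\tau_e+\sqrt{1+\tau_e^2}\Big).$$

**Lemma B.1.** The following hold on $\mathcal P$.

1. We have $0\le U\le C\lambda E\sqrt n$. The gradient of $U$ extends from the interior to a $C\lambda$-Lipschitz map. The merging terms of $\omega$ have zero gradient where $a_\omega=0$.
2. If $\xi$ is a nonnegative vector in a register $\rho$, then $\langle\nabla U,\xi\rangle\ge\langle\mathrm{in}_\rho,\xi\rangle$. If $\rho=a_t$, one may add $\frac\lambda2\langle a_t,\xi\rangle$ to the right-hand side.

*Proof.* A merging term has the form $\langle p,p_1\otimes p_2\rangle/(as_I)$, where all three vectors have norm at most $as_I$. Its value is at most $a^2s_I^2$, and its gradient is $\mathcal O(a)$. Its partial derivative in $a$ is at least $-as_I^2$. Its second derivative in any direction is bounded in absolute value by

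$$C(\|\dot p\|^2+\|\dot p_1\|^2+\|\dot p_2\|^2+s_I^2\dot a^2).$$

Each interval carries $\mathcal O(\Lambda^2)$ terms, and each fading or merging register occurs in $\mathcal O(\Lambda^2)$ terms. Moreover $\sum_{|I|\ge2}s_I^2=\log_2Q\le\Lambda$ and $\sum_{\omega\in\Omega_t}a_\omega^2\le1$. The other input terms are bilinear, and (8) controls the fading ones. Thus the first sum in $U$ is at most $C\Lambda^3T$, and its Hessian has norm at most $C\Lambda^3$. The last two sums are bounded directly. This proves Part 1.

For Part 2, every term of $U$ is nondecreasing in every coordinate, except for the merging terms of $\omega$ as functions of $a_\omega$. Their total derivative in $a_\omega$ is at least $-C\Lambda^3a_\omega\ge-\lambda a_\omega/2$. ∎

Let $c_0=1/200$ and $\delta=c_0/\sqrt{\dim\mathcal H}$. Let $\bar L=C\lambda\ge\lambda$ be at least twice the Lipschitz constant of $\nabla U$. For $y\in\mathcal H$, define

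$$V(y)=\max_{p\in\mathcal P}\Big\{\bar L\langle y,p\rangle-\frac{\bar L}2\|p\|^2+U(p)-\delta\Sigma(p)\Big\}.\tag{9}$$

The objective is $\bar L/2$-strongly concave. Hence the maximizer $p(y)$ is unique and 2-Lipschitz, and $\nabla V(y)=\bar Lp(y)$.

### B.2 The hard instance

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$. Let $\bar\psi=1-\psi$. We write $y_\omega$ for the amplitude coordinate of $y$ at $\omega$, with $y_\omega=1$ at roots.

**Stage gates** Set

$$\nu_t(y)=\sum_{\omega\in\text{stage }t}(y_\omega-\delta)_+^2,\qquad\Gamma_t=\bar\psi(4\nu_t)\,\bar\psi\Big(\sum_{s<t}\bar\psi(\nu_s)\Big).$$

On the support of $\Gamma_t$, we have $\nu_t\le1/8$ and $\nu_s\ge1/4$ for all $s<t$. The closed supports are therefore disjoint. Also, $\Gamma_t=1$ if $\nu_t\le1/16$ and $\nu_s\ge1/2$ for all $s<t$.

**Hints** For $j\in\mathcal G_g\setminus S_\omega$, let $\mathbf e_{\omega,j}$ be the basis vector of the entry $\pi^\omega_{g,0}$ indexed by $j$. Its norm is $\sqrt2$. Consider the vectors $\mathbf a=(y_\omega)_\omega$ and $\mathbf c_{jt}=(\langle\mathbf e_{\omega,j},y\rangle)_\omega$, indexed by the $\omega\in\Omega_t$ with $j\notin S_\omega$. Define

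$$f_{jt}(y)=\tfrac14\big[\Theta(\mathbf a+\mathbf c_{jt})-\Theta(\mathbf a-\mathbf c_{jt})\big],\qquad\Theta(\mathbf b)=\mathrm{clip}_9\Big(\sum_\omega(\mathbf b_\omega-\delta)_+^2\Big).$$

For tasks outside the groups, $f_{jt}=0$.

**Random embedding** Let $x=(x_0,\dots,x_E)$ and $z=(z_1,\dots,z_E)$, with all blocks in $\mathbb R^D$. We draw an isometry $W$ from $\mathcal H$ into the $x$-space. It sends the basis vector of $\tau_e$ to a uniform unit vector $u_e$ of block $e$. It sends the sum of the other registers into block 0 by a uniform isometry. We also draw $D\times D$ matrices $A_{ije}$ with $\mathcal N(0,1/D)$ entries. All these draws are independent. Set

$$\kappa_{je}=n^{-1/2}\sum_iA_{ije}u_e,\qquad\chi_{je}(z)=\psi\big(\langle\kappa_{je},\mathrm{clip}_2(z_e)\rangle\big),\qquad y(x)=W^\top\mathrm{clip}_R(x),$$

where $R=\max_{\mathcal P}\|p\|+C\sqrt Q$ with $C$ large. The unscaled instance is

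$$G_{ij}(z,x)=\frac12\|z\|^2-\sum_e\langle z_e,A_{ije}x_e\rangle,$$

$$\bar F_j(z,x)=\frac{\bar L}2\|x\|^2-V(y)-\sqrt Q\sum_t\chi_{j,e(t)}(z)\,\Gamma_t(y)f_{jt}(y),\qquad y=y(x).\tag{10}$$

Block $e$ of $z_j^*(x)$ equals $\frac1n\sum_iA_{ije}x_e$. The value function is $\bar h(x)=\frac{\bar L}2\|x\|^2-V(y(x))-\Phi(x)$, where

$$\Phi(x)=\frac{\sqrt Q}m\sum_{j,t}\chi_{j,e(t)}(z_j^*(x))\,\Gamma_t(y)f_{jt}(y).$$

Let $\mathcal E$ be the event that $\|A_{ije}\|\le3$ and $0.9\le\|\kappa_{je}\|\le1.1$ for all indices. Its probability tends to 1 as $D\to\infty$.

**Lemma B.2.** On $\mathcal E$, the gradient of $\bar F_j$ is $C\lambda\sqrt Q$-Lipschitz, and $\|\nabla_1\bar F_j\|\le C\sqrt Q$.

*Proof.* Call a function *tame* if it is bounded and Lipschitz and has a Lipschitz gradient, all with absolute constants. A nonnegative function $\varphi$ with a $C$-Lipschitz gradient satisfies $\|\nabla\varphi\|^2\le2C\varphi$. Composing it with a fixed smooth function that is eventually constant therefore gives a tame function.

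This applies to $\nu_t$, to the sum inside $\Theta$, and to the block-separable sum $\sum_{s<t}\bar\psi(\nu_s)$. Hence $\Gamma_t$, $\Theta$ and $f_{jt}$ are tame, and so is $\chi_{je}$. The supports of the $\Gamma_t$ are disjoint, so the sum over $t$ in (10) is tame. Finally, $\|\nabla V\|\le\bar LR$, so $V(y(x))$ has a $C\bar L$-Lipschitz gradient. ∎

### B.3 Stationary points reach the last stage

**Lemma B.3.** On $\mathcal E$, if $\|\nabla\bar h(x)\|\le c_0$, then the component of $y(x)$ in $a_T$ has norm at least $1/2$. Moreover $\bar h(0)-\inf\bar h\le C\lambda E\sqrt n$.

*Proof.* If $\|x\|\ge R$, then $\|\nabla\bar h(x)\|\ge\bar L(R-\max_{\mathcal P}\|p\|)-C\sqrt Q>c_0$. So $\|x\|<R$ and $y=W^\top x$. With $p=p(y)$,

$$\nabla\bar h(x)=\bar L(x-Wp)-\nabla\Phi(x).\tag{11}$$

In the rest of the proof, the values of the registers are those of $p$.

*Step 1: the average hint is bounded.* Near $x$, at most one stage $t$ contributes to $\Phi$. Since $\Theta$ is tame,

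$$|f_{jt}|+\|\nabla_{\mathbf a}f_{jt}\|\le C\|\mathbf c_{jt}\|,\qquad\|\nabla_{\mathbf c}f_{jt}\|\le C.$$

Let $y'$ be the component of $y$ in the entries of the nodes of $\Omega_t$. The corresponding component of $p$ has norm at most 1, so $\|y'\|\le1+\|x-Wp\|$. Also $\sum_j\|\mathbf c_{jt}\|^2\le2K\|y'\|^2$, which gives

$$\frac{\sqrt Q}m\sum_j\|\mathbf c_{jt}\|\le\sqrt2\,\|y'\|.$$

This controls $\Phi$ and its derivatives through $\chi$, $\Gamma_t$ and $\mathbf a$. The gradients through $\mathbf c_{jt}$ are orthogonal for tasks of different groups, so they contribute at most $\frac{\sqrt Q}m\,CK\sqrt Q\le C$. Hence $|\Phi|+\|\nabla\Phi\|\le C(1+\|x-Wp\|)$. Together with (11), and for large $C_1$, this gives

$$\|x-Wp\|\le C/\lambda,\qquad|\Phi(x)|+\|\nabla\Phi(x)\|\le C.\tag{12}$$

The function $\bar h$ is coercive, and (12) holds at its minimizer. There, $\bar h\ge-\max U-C$. Since $\bar h(0)\le0$, the bound on the gap follows from Lemma B.1.

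The linear form $\delta\Sigma$ has norm at most $c_0$. The optimality condition of (9) and equation (11) therefore give a vector $r\in\mathcal H$ with $\|r\|\le2c_0$ such that

$$\langle\nabla U(p)+W^\top\nabla\Phi(x),\xi\rangle\le\langle r,\xi\rangle\quad\text{for every feasible direction }\xi\text{ at }p.\tag{13}$$

Every nonnegative vector in an unsaturated register is a feasible direction. This includes amplitudes, since raising them only enlarges other radii.

*Step 2: the hints are active at the first unsaturated stage.* Suppose that some amplitude register is unsaturated, and let $a_t$ be the first one. Taking $\xi=a_t$ in (13) gives $\|a_t\|\le C/\lambda$, by Lemma B.1 and (12). Thus $\nu_t<1/16$, and $\nu_s>1/2$ for $s<t$. So $\Gamma_t=1$ near $y$.

Let $e=e(t)$. Since $\|a_{(e-1)H}\|=1$,

$$\partial_{\tau_e}U=\lambda\Big(\cosh^{-2}\tau_e+\frac{\tau_e}{\sqrt{1+\tau_e^2}}\Big)\ge0.4\lambda.$$

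By (12) and (13), the clock is saturated. Hence $\|x_e-\sqrt nu_e\|\le C/\lambda$, and block $e$ of $z_j^*(x)$ is within $C/\lambda$ of $\kappa_{je}$. It follows that $\chi_{je}(z_j^*(\cdot))=1$ near $x$ for every $j$. Moreover $\|\mathbf a\pm\mathbf c_{jt}\|<3$, so the clip in $\Theta$ is inactive.

Near $x$ we thus have $\Phi=\frac{\sqrt Q}m\sum_jf_{jt}$. This depends only on the amplitudes and entries of the nodes of $\Omega_t$. By convexity,

$$\partial_{\mathbf c_\omega}f_{jt}=\tfrac12\big[(y_\omega-\delta+\mathbf c_\omega)_++(y_\omega-\delta-\mathbf c_\omega)_+\big]\ge\hat a_\omega:=(y_\omega-\delta)_+.$$

So the component of $W^\top\nabla\Phi$ in an entry $\pi^\omega_{g,0}$ is a nonnegative vector. Since $\alpha_0=1$, its norm is at least the sum of its coordinates. By (7), this sum is at least

$$\frac{\sqrt Q}m\cdot\frac K2\,\hat a_\omega\ge\frac{\hat a_\omega}{4\sqrt Q}.$$

From now on, call this component the input of the entry. Let $\rho$ be $a_t$, or a fading or merging register of a node of $\Omega_t$. Taking $\xi=\mathrm{in}_\rho$ in (13) and using Lemma B.1 gives

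$$\rho\text{ is saturated whenever }\|\mathrm{in}_\rho\|>\|r_\rho\|.\tag{14}$$

*Step 3: saturation propagates.* Let $r_\omega$ be the component of $r$ in the fading and merging registers of $\omega$. Call $\omega\in\Omega_t$ *good* if $a_\omega>0$, $\hat a_\omega\ge a_\omega/2$ and $\|r_\omega\|\le a_\omega/32$. We have $\sum_{\Omega_t}a_\omega^2=1$. The nodes that are not good contribute at most

$$4\sum_{\Omega_t}(a_\omega-\hat a_\omega)^2+32^2\|r\|^2\le4(C/\lambda+c_0)^2+0.11<\tfrac12.$$

Fix a good node $\omega$. Call one of its registers *faulty* if $\|r_\rho\|\ge a_\omega s_\rho/8$. Call a dyadic interval faulty if one of its registers is faulty, where the registers of $\{g\}$ are the $\pi^\omega_{g,k}$. Then $\sum_{I\text{ faulty}}s_I^2\le1/16$.

Let $\ell(I)$ be the largest $\ell\in\{0,\dots,2\Lambda\}$ with $\|p^\omega_{I,\ell}\|=a_\omega s_I$. The value $\ell=0$ always qualifies.

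If $\{g\}$ is not faulty, (14) saturates its entry. By (8), it then saturates each following fading register. So $\ell(\{g\})=2\Lambda$.

Suppose that $|I|\ge2$ and $I$ is not faulty. Let $\ell=\lfloor(\ell(I_1)+\ell(I_2))/2\rfloor$. If $\ell\ge1$, the input of $p^\omega_{I,\ell}$ is a sum of nonnegative vectors, one of which has norm $a_\omega s_I/2$. So $\ell(I)\ge\ell$ by (14).

With $\gamma(I)=s_I^2\ell(I)/(2\Lambda)$, we obtain in all cases

$$\gamma(I)\ge\gamma(I_1)+\gamma(I_2)-\frac{s_I^2}{4\Lambda}-s_I^2\,\mathbf 1_{I\text{ faulty}}.$$

Summing over the dyadic intervals gives $\gamma([Q])\ge1-\frac14-\frac1{16}>\frac12$. Hence $\ell([Q])\ge\Lambda$.

Consequently $\|\mathrm{in}_{a_t}\|^2\ge\sum_{\omega\text{ good}}a_\omega^2\ge1/2$. By (14), $a_t$ is saturated, which is a contradiction. So $\|a_T\|=1$, and (12) completes the proof. ∎

### B.4 A small set of tasks reveals only its own coordinates

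The *label* of $a_\omega$ is $S_\omega$. In a register of $\omega$, the coordinate indexed by a task $j$ has label $S_\omega\cup\{j\}$. The coordinate indexed by a selection $B$ has label $S_\omega\cup B$.

Let $e\in[E]$ and $S\subset[m]$ with $|S|<m/8$. The *known* coordinates are:

- the clocks $\tau_1,\dots,\tau_e$;
- all coordinates of the trees before $e$;
- the coordinates of tree $e$ whose label is contained in $S$.

Let $\Pi=\Pi_{e,S}$ be the orthogonal projector of $\mathcal H$ onto the span of the known basis vectors. By (7), no leaf amplitude of tree $e$ is known.

**Lemma B.4.** Suppose that $\|y-\Pi y\|<\delta':=\delta/(2\bar L(m+1))$. Then:

1. $V(y)=V(\Pi y)$.
2. $\Gamma_t(y)=\Gamma_t(\Pi y)$ for all $t$, and this value is zero if $e(t)>e$.
3. $f_{jt}(y)=f_{jt}(\Pi y)$ if $e(t)<e$, or if $e(t)=e$ and $j\in S$.

*Proof.* If the amplitude of $\omega$ is unknown, then so are all coordinates of its registers. In that case $|y_\omega|+|\langle\mathbf e_{\omega,j},y\rangle|<\delta$, so $\omega$ contributes neither to $\nu_t$ nor to $\Theta$. In the cases listed, the remaining terms involve only known basis vectors. Also $\nu_{eH}(y)=0$. This proves Parts 2 and 3.

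For Part 1, let $\mathbf b$ be an unknown basis vector, and let $\xi=\mathbf b-\Pi\mathbf b$. In a register with the standard inner product, $\xi=\mathbf b$. In a fading register of level $k$ whose known coordinates form the set $S'$,

$$\Pi\mathbf b=\frac{\alpha_k}{1+\alpha_k|S'|}\mathbf 1_{S'},\qquad\Sigma(\xi)=\frac1{1+\alpha_k|S'|}.$$

In both cases $\Sigma(\xi)\ge1/(m+1)$ and $\|\xi\|\le\sqrt2$.

These formulas show that $\Pi$ preserves nonnegativity. It does not increase the norm of any register. If it erases an amplitude, it also erases all registers of that node. Hence $\Pi\mathcal P\subset\mathcal P$.

Let $\mathcal J$ be the objective in (9), and let $p$ maximize it over $\Pi\mathcal P$. We claim that $\langle\nabla U(p),\xi\rangle\le0$, and we check this term by term.

*Fading terms.* Let $\mathbf b$ lie in $\pi_k=\pi^\omega_{g,k}$. At $p$, the neighboring registers $\pi_{k\pm1}$ are supported in $S'$. They are therefore orthogonal to $\xi$ for $\langle\cdot,\cdot\rangle_k$. The term $\langle\pi_k,\pi_{k-1}\rangle_k$ has derivative zero. The term $\langle\pi_{k+1},\pi_k\rangle_{k+1}$ has derivative

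$$\langle\pi_{k+1},\xi\rangle_{k+1}=-(\alpha_k-\alpha_{k+1})\,\Sigma(\pi_{k+1})\,\Sigma(\xi)\le0.$$

*Merging terms and amplitude inputs.* These involve only registers with the standard inner product. Each monomial pairs an output coordinate with one or two input coordinates of the same tree. The label of the output is the union of the labels of the inputs. So if one factor is unknown, a second factor is unknown too, and the derivative vanishes at $p$. An unknown amplitude in a denominator is covered by Lemma B.1.

*Remaining terms.* These are quadratic in the amplitudes, so their derivative in an unknown amplitude is zero. For $e'>e$, we have $\partial_{\tau_{e'}}U(p)=\lambda\|a_{(e'-1)H}\|^2=0$.

This proves the claim. Since $\langle p,\xi\rangle=0$, we get

$$\langle\nabla\mathcal J(p),\xi\rangle\le\sqrt2\,\bar L\delta'-\delta/(m+1)<0.$$

For any $p'\in\mathcal P$, the vector $p'-\Pi p'$ is a nonnegative combination of such vectors $\xi$. Also $\langle\nabla\mathcal J(p),\Pi p'-p\rangle\le0$. Hence $\langle\nabla\mathcal J(p),p'-p\rangle\le0$, and by concavity $p$ maximizes $\mathcal J$ over all of $\mathcal P$.

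On $\Pi\mathcal P$, the objective depends on $y$ only through $\Pi y$. The same argument applies to $\Pi y$ in place of $y$, which proves Part 1. ∎

### B.5 Main proof

Let $N_0=\lfloor N/4000\rfloor$ and $M=EN_0$. We first show that the output of any algorithm making at most $M$ calls has $\|\nabla\bar h\|>c_0$ with probability $1-o(1)$. Here $D\to\infty$ with all other parameters fixed, and the estimates are uniform over algorithms. We condition on the random seed.

**A modified oracle** Split the calls into $E$ consecutive phases of $N_0$ calls. A task is *open* once it has been called more than $n/400$ times in the current phase, counting the current call. The set $S$ of open tasks satisfies $|S|\le400N_0/n<m/8$.

In phase $e$, the modified oracle answers exactly for $G_{ij}$. For $\bar F_j$, it replaces $y$ by $\Pi_{e,S}\,y$ in (10) and deletes the terms with $e(t)>e$. If $j\notin S$, it also deletes the terms with $e(t)=e$. Its replies are determined by the following data, which we add to the history as the run proceeds:

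- the map $W\Pi_{e,S}$, which includes $u_e$ from the start of phase $e$;
- all matrices $A_{ije'}$ with $e'<e$, and the matrices $A_{ije}$ of the open tasks;
- after a call $(i,j,z,v,x)$, the vector $A_{ije}u_e$ and the products $A_{ije'}x_{e'}$, $A_{ije'}^\top z_{e'}$ and $A_{ije'}^\top v_{e'}$ for all $e'$.

Each item is a linear observation of $W$ or of one matrix, and its choice is determined by the past. By induction, these objects remain independent given the history. The unrevealed part of $W$ remains uniform on the orthogonal complement of the revealed part, block by block. Each matrix has its Gaussian law conditioned on the observed linear equations.

We show that, with probability $1-o(1)$, every call to the modified oracle satisfies

$$\text{(i) }\ \|y(x)-\Pi_{e,S}\,y(x)\|<\delta',\qquad\text{(ii) }\ \langle\kappa_{je},\mathrm{clip}_2(z_e)\rangle<\tfrac14\ \text{ if }j\notin S,$$

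and that the output satisfies (i).

*Proof of (i).* The point $\mathrm{clip}_R(x)$ is determined by the history and has norm at most $2R$. So the conditional expectation of $\|y-\Pi y\|^2$ is at most $4R^2\dim\mathcal H/(D-\dim\mathcal H)=o(1)$.

*Proof of (ii).* Let $\bar A_i$ be the conditional mean of $A_{ije}$ just before $u_e$ is revealed. By then, at most $M$ right products and $2M$ left products of this matrix have been observed. If $P$ and $P'$ project onto the spans of the corresponding query vectors, then

$$\bar A_i=A_{ije}-(I-P')A_{ije}(I-P).$$

This matrix has rank at most $3M$ and norm at most $2\|A_{ije}\|$. It is independent of $u_e$, so $\mathbb E\|\bar A_iu_e\|^2=\mathcal O(M/D)$.

Consider a call to a task $j\notin S$. Let $\mathcal I$ be the set of its samples that were called earlier in the phase, so that $|\mathcal I|\le n/400$. The conditional mean of $\kappa_{je}$ is

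$$n^{-1/2}\sum_{i\in\mathcal I}A_{ije}u_e+n^{-1/2}\sum_{i\notin\mathcal I}\bar A_iu_e.$$

The Gram matrix of $(A_{ije}u_e)_{i\in[n]}$ tends to the identity in probability. So, with probability $1-o(1)$, this mean has norm at most $1/20+o(1)$, whichever set $\mathcal I$ was chosen. The vector $\mathrm{clip}_2(z_e)$ has norm at most 4. The inner product in (ii) thus has conditional mean at most $1/5+o(1)$ and conditional variance at most $16/D$. This proves (ii) for one call, and a union bound covers all $M$ calls.

Conditions (i) and (ii) are open. When they hold, Lemma B.4 shows that the modified function equals $\bar F_j$ near the query. By induction over the calls, the true run and the modified run then coincide. The register $a_T$ is never known, so by (i) the output has a component of norm less than $1/2$ in it. On $\mathcal E$, Lemma B.3 gives $\|\nabla\bar h\|>c_0$ at the output.

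**Scaling** Set $\sigma=2\sqrt\varepsilon/c_0$ and $\beta=C\sigma\lambda\sqrt Q$. Keep $G_{ij}$, and define

$$F_{ij}(z,x)=\sigma\beta\,\bar F_j(z/\beta,x/\beta).$$

Since $z_j^*$ is linear, $h(x)=\sigma\beta\,\bar h(x/\beta)$. A call to this instance can be simulated by one call to the unscaled instance.

On $\mathcal E$, Assumption 2.2 holds and $z_j^*(0)=0$. By Lemma B.2, each $F_{ij}$ is 1-smooth, and $\|\nabla_1F_{ij}\|\le C\sqrt{\varepsilon m}\le1$. By Lemma B.3, $h(0)-\inf h\le C\varepsilon\lambda^2E\sqrt{Qn}$. This is at most 1 for

$$E=\Big\lfloor\frac1{C\varepsilon\lambda^2\sqrt{Qn}}\Big\rfloor.$$

We have $\sqrt{Qn}\le\max\{n^{1/2},m^{1/2}n^{1/4}\}\le m+\sqrt n$. The hypothesis on $\varepsilon$ therefore gives $E\ge1$. Since $N/\sqrt{Qn}\ge\mathsf C_{m,n}$,

$$M=EN_0=\Omega\big(\mathsf C_{m,n}\,\varepsilon^{-1}\Lambda^{-6}\big).$$

Suppose that an algorithm makes at most $M/4$ calls in expectation on each of these instances. By Markov's inequality, it stops within $M$ calls with probability at least $3/4$. For large $D$, conditionally on $\mathcal E$, its output then satisfies $\|\nabla h\|^2>\sigma^2c_0^2=4\varepsilon$ with probability at least $1/2$. Hence $\mathbb E\|\nabla h(\hat x)\|^2\ge2\varepsilon$ on some instance of the class, and the output is not $\varepsilon$-stationary.

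Finally, consider general $L>\mu>0$ and $\Delta>0$. Use the functions $\mu G_{ij}(z,ax)$ and $bF_{ij}(z,ax)$, where $a=\min\{1,(L-\mu)/(3\mu)\}$ and $b=\min\{L,\Delta\}$. They satisfy Assumptions 2.1–2.3, and the hypergradient is multiplied by $ab$. This only changes the constant $c$. ∎
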